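# The Retrieval Capacity of Nonlinear Multimodal Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision-language models retrieve by comparing embeddings of some width $m$. Linear theory predicts their performance from the top $m$ canonical correlations of the data. Can a nonlinear encoder, trained with any objective, do much better? We answer this for jointly Gaussian data, with no restriction on the input dimension, the regularity of the encoders, or the numerical precision. Let $I_m$ be the mutual information of the top $m$ canonical pairs. Linear encoders keep Recall@1 above a fixed level among about $e^{I_m}$ candidates. We prove that no width-$m$ dual encoder does so among more than $\exp(O(1+I_m\log(e+I_m)))$ candidates, provided the remaining correlations are bounded away from one. When those correlations are weak, $I_m$ is the exact first-order limit, however much information they carry in total. The proof rests on a Fano-type inequality in which VC dimension replaces input dimension. The proviso is necessary: at squared correlation $1-\delta$ and fixed width, the logarithm of the number of candidates can be of order $1/\delta$, against $\log(1/\delta)$ for linear encoders, and this is optimal up to a logarithm. Finally, the unlinearized contrastive and sigmoid losses always reach $I_m$ to first order, whereas squared-loss latent prediction and token generation can reach a vanishing fraction of it.

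## 1 Introduction

Multimodal models are trained by contrastive alignment [2], match/no-match prediction [3], token-space generation, or latent-space prediction. Cheng et al. [1] ask which of these should be used, and how the choice depends on the data. After linearizing the objectives, they find that three of the four families perform canonical correlation analysis (CCA). They also show that, after clean recovery, predicting the query's embedding from the candidate has the best retrieval signal-to-noise ratio of their six losses.

This compares six linear solutions with one another. Their extension to nonlinear encoders concerns the optima of quadratic surrogates, so it does not bound retrieval itself. It leaves open whether a nonlinear encoder could pack many more than $m$ shared factors into $m$ coordinates and search a far larger collection.

Counting information does not settle this. One real coordinate can store the whole input, and any finite list of distinct pairs can be matched perfectly by embeddings on a circle. To our knowledge, existing lower bounds on width need finite precision, a margin, or correctness on every admissible pair (Appendix A.2). We assume only that a fixed fraction of random queries is answered correctly.

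Our contributions are:

- A bound on retrieval that holds for every objective and all measurable encoders. It matches linear CCA up to one logarithmic factor, and to first order when the discarded correlations are weak (Section 2).
- A description of near-perfect correlation, where nonlinear encoders are exponentially better than linear ones (Section 3).
- A comparison of the four objective families with unrestricted encoders, which groups them differently from the linear theory (Section 4).

**Table 1:** Logarithm of the largest number of candidates with Recall@1 at least $1/2$, when arbitrarily many canonical pairs have squared correlation $1-\delta$.

| Encoders | $\delta$ fixed, $m\to\infty$ | $m\ge3$ fixed, $\delta\to0$ |
|---|---|---|
| Linear | $\Theta(m)$ | $\Theta(\log(1/\delta))$ |
| Arbitrary, achievable | $\Omega(m)$ | $\Omega(1/\delta)$ |
| Arbitrary, upper bound | $O(m\log m)$ | $O(\delta^{-1}\log(1/\delta))$ |

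## 2 The Canonical Spectrum Caps Retrieval for Every Nonlinear Encoder

### 2.1 Linear Encoders Reach the Information in the Top Canonical Pairs

Let $(x,y)$ be centered and jointly Gaussian with nonsingular covariance. After appending independent coordinates if necessary, we may use canonical coordinates $\xi,\zeta\in\mathbb R^d$. The pairs $(\xi_i,\zeta_i)$ are independent, with standard normal marginals and correlations $1>\rho_1\ge\rho_2\ge\dots\ge0$. Set $\rho_i=0$ for $i>d$, and let

$$I_j=-\frac12\sum_{i\le j}\log(1-\rho_i^2).$$

A *score* is a Borel function $q(x,y)$, with smaller values preferred. A *width-$m$ dual encoder* is a score

$$q(x,y)=a(x)+b(y)-\langle f(x),g(y)\rangle,\qquad f(x),g(y)\in\mathbb R^m, \tag{1}$$

where $a,b,f,g$ are arbitrary Borel functions. This covers all six scores of [1], with any encoders and any latent predictor. It also covers the CLIP and SigLIP scores.

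We can allow other heads as well. The *VC dimension of a score* is that of the sets $\{y:q(x,y)\le t\}$ and $\{y:q(x,y)<t\}$, indexed by $x$ and $t\in[-\infty,\infty]$. For (1) these are halfspaces in $(g(y),b(y))$, so the VC dimension is at most $m+2$.

As in [1], the query $x$ is shown its match $y$ and $N$ independent negatives $\tilde y_1,\dots,\tilde y_N$. We write $\mathrm{R@1}_N(q)$ for the probability that $y$ has the strictly smallest score. Fix a recall level $\varepsilon\in(0,1)$ and define the *retrieval capacity*

$$\mathrm{Cap}(q)=\sup\{\log(N+1):\mathrm{R@1}_N(q)\ge\varepsilon\}.$$

Let $\mathrm{Cap}_m$ be its supremum over all width-$m$ dual encoders. The baseline is the query-matched latent prediction score of [1], with each residual divided by its variance:

$$q^\star(x,y)=\sum_{i\le m}\frac{(\xi_i-\rho_i\zeta_i)^2}{1-\rho_i^2}.$$

**Proposition 1** (Linear baseline). *If $\theta\in(0,1/2)$ and $N\le e^{(1-2\theta)I_m}$, then $\mathrm{R@1}_N(q^\star)\ge1-e^{-\theta^2I_m}$. Hence $\mathrm{Cap}(q^\star)\ge I_m-C_\varepsilon\sqrt{I_m}$.*

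This is the classical random-coding bound [20]. All proofs are in Appendix A.3.

### 2.2 Nonlinear Encoders Gain at Most a Logarithmic Factor

**Theorem 1** (Spectral bound on retrieval). *For $\varepsilon,\bar\rho\in(0,1)$ there is a constant $C=C(\varepsilon,\bar\rho)$ with the following property. Let $q$ be any score of VC dimension at most $V$, where $V\ge1$. Let $j\ge0$ satisfy $\rho_{j+1}\le\bar\rho$, and put $T=V\rho_{j+1}^2$. Then*

$$\sqrt{\mathrm{Cap}(q)}\le\sqrt{I_j}+C\sqrt{1+T\log(e+T)}.$$

The bound does not depend on $d$. The pairs beyond the $j$-th may carry any amount of mutual information, yet they enter only through $T$. Taking $j=m$ and $V=m+2$, and using $m\rho_{m+1}^2\le2I_m$, gives the capacity law.

**Corollary 1** (Capacity of dual encoders). *If $\rho_{m+1}\le\bar\rho$, then*

$$I_m-C\sqrt{I_m}\ \le\ \mathrm{Cap}_m\ \le\ C\big(1+I_m\log(e+I_m)\big).$$

*Along any sequence of such models with $I_m\to\infty$ and $m\rho_{m+1}^2\log(e+m\rho_{m+1}^2)=o(I_m)$,*

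$$\mathrm{Cap}_m=(1+o(1))\,I_m,$$

*and the linear score $q^\star$ attains this value.*

For example, suppose arbitrarily many pairs share a fixed correlation $\rho\in(0,1)$. Then $N$ candidates require width $\Omega(\log N/\log\log N)$, and linear encoders of width $O(\log N)$ suffice.

The upper bounds also hold when each modality is an arbitrary nonlinear, noisy function of its own Gaussian latent vector. Such functions can be absorbed into the score, with their private noise treated as extra coordinates of correlation zero.

Theorem 1 follows from the next inequality. Let $P_\rho$ be the law of two standard Gaussian vectors in $\mathbb R^d$ with cross-covariance $\rho\,\mathrm{Id}$.

**Lemma 1** (Fano inequality with VC dimension). *Let $\rho\in(0,1)$, $\delta=1-\rho^2$, and $A=9\rho^2/\delta^2$. Let $S\subset\mathbb R^d\times\mathbb R^d$ be a Borel set whose sections $H(x)=\{y:(x,y)\in S\}$ form a class of VC dimension at most $V$, where $V\ge1$. If $P_0(S)\le e^{-\beta}$ with $\beta>0$, then*

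$$\beta\,P_\rho(S)\le\log2+C_0\,(e^A-1)\,V\log\Big(e+\frac{\beta}{\rho\sqrt V}\Big),$$

*where $C_0$ is a universal constant.*

The ordinary Fano inequality has $-\frac d2\log\delta$ as its last term. To remove $d$, we lower the correlation gradually from $\rho$ to $0$ and follow a smoothed acceptance probability. It can fall only through the component of the query along one gradient direction. Because the sections form a VC class, few such directions are available. Releasing part of the smoothing noise along the way pays for that component.

**Takeaway** When the discarded correlations stay away from one, no objective or encoder architecture can increase the capacity of a dual encoder by more than a logarithmic factor over CCA.

## 3 Near-Perfect Correlation Lets Nonlinear Encoders Escape the Spectral Law

The constant in Theorem 1 grows as $\bar\rho\to1$. Some growth is unavoidable.

**Theorem 2** (Near-perfect correlation). *Let $\delta=1-\rho_1^2$.*

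*(i) Every score of VC dimension at most $V$, where $V\ge1$, satisfies*

$$\mathrm{Cap}(q)\le C_\varepsilon\frac{V^2}{\delta}\log\frac{eV}{\delta}.$$

*(ii) Let $\varepsilon=1/2$. There is a universal $c>0$ such that, if $m\ge3$, $\delta\log m\le c$, and sufficiently many canonical correlations equal $\rho_1$, then*

$$\mathrm{Cap}_m\ge\frac{c\,m}{\delta\log m}.$$

*In the same model, every score (1) with linear $f$ has capacity at most $m\log(1/\delta)+2$.*

The encoders in (ii) split the input into blocks and hash each block to a point on a circle. A block abstains when its hash is close to changing. Matched pairs then rarely disagree on a block where both report a hash.

**Takeaway** If many more than $m$ factors are shared almost without noise, discrete codes outperform every linear projection. Width still limits retrieval, and at fixed width the capacity is of order $1/\delta$ up to a logarithm.

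## 4 Without Linearization, the Four Objective Families Split Differently

We now ask which objectives reach $I_m$ when the encoders are unrestricted. For unit vectors $f(x),g(y)\in\mathbb R^m$, let $\ell=\langle f,g\rangle/\tau+\ell_0$, with learned temperature $\tau$ and bias $\ell_0$. Define

$$\mathcal L_x=\mathbb E\log\Big(1+\sum_{k\le N}e^{\ell(x,\tilde y_k)-\ell(x,y)}\Big),$$

$$\mathcal L_{\rm sig}=\mathbb E\log\big(1+e^{-\ell(x,y)}\big)+N\,\mathbb E\log\big(1+e^{\ell(x,\tilde y)}\big).$$

The symmetric InfoNCE loss averages $\mathcal L_x$ with its counterpart for text queries. Both losses retrieve with $q=-\ell$.

Latent-space prediction minimizes $\mathbb E\|f(x)-h(g(y))\|^2$ over centered whitened encoders and arbitrary predictors $h$. Token-space generation minimizes $\mathbb E\|x-Dg(y)\|^2$ over whitened encoders and matrices $D$. As in [1], each has a version with $x$ and $y$ exchanged, and each retrieves with its per-pair loss.

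**Theorem 3** (Which objectives reach the spectral limit).

*(i) Let $m\ge5$, $\theta\in(0,1/2)$, and $1\le N\le e^{(1-2\theta)I_{m-4}}$. Suppose the symmetric InfoNCE loss, or the sigmoid loss, is within $\Delta$ of its infimum. Then, in both retrieval directions,*

$$\mathrm{R@1}_N\ge1-3\Delta-\frac6\theta e^{-\theta^2I_{m-4}}.$$

*(ii) For each $m\ge3$ there is a model with $\rho_{m+1}\le1/2$ and $I_m\ge m/8$ in which every minimizer of either latent-space loss has capacity $O_\varepsilon(\log m)$. There is another such model in which every minimizer of either token-space loss has capacity $O_\varepsilon(1)$.*

Since $I_{m-4}\ge(1-4/m)I_m$, part (i) reaches $\log N=(1-o(1))I_m$ as $m$ and $I_m$ grow. By Corollary 1, this is within a logarithmic factor of the best dual encoder when $\rho_{m+1}\le\bar\rho$. It is first-order optimal when the discarded correlations are weak.

In part (ii), latent prediction spends its width on polynomials of one strong factor. This effect is familiar from spectral embeddings [21], and the condition $\rho_m>\rho_1^2$ in [1, Theorem 1] excludes it.

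**Takeaway** In the linear theory, latent prediction belongs with the contrastive and match losses. With unrestricted encoders, the two losses that use negatives reach the spectral limit on all Gaussian data, and the two squared prediction losses do not.

## 5 Conclusion & Limitations

For Gaussian data whose discarded correlations stay away from one, the top canonical correlations determine the retrieval capacity of arbitrary dual encoders up to a logarithmic factor. The spectral picture therefore survives the removal of linearity. It fails when many factors are almost noiseless.

Two gaps remain. We do not know whether the logarithm in Corollary 1 is needed for inner-product scores. We also determine the dependence on $m$ and on $\delta$ only separately: up to logarithms, Theorem 2 leaves the joint order between $m/\delta$ and $m^2/\delta$.

Our constants are not optimized, and the construction in Theorem 2(ii) uses exponentially many input coordinates. Theorem 3 concerns population optima. Its first part uses as many negatives in training as in testing, and its second part does not cover autoregressive decoders.

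## References

[1] Y.-A. Cheng, S. Chen, Z. Lu, X. Yu, G. Dhimoïla, and T. Serre. A unified spectral theory of multimodal losses. *NeurIPS*, 2026.

[2] A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.

[3] X. Zhai, B. Mustafa, A. Kolesnikov, and L. Beyer. Sigmoid loss for language image pre-training. *ICCV*, 2023.

[4] R. Nakada, H. I. Gulluk, Z. Deng, W. Ji, J. Zou, and L. Zhang. Understanding multimodal contrastive learning and incorporating unpaired data. *AISTATS*, 2023.

[5] R. Baptista, A. Stuart, and S. Tran. A mathematical perspective on contrastive learning. arXiv:2505.24134, 2025.

[6] I. Kamai, H. Van Assel, A. Regev, H. B. Perets, and R. Balestriero. When to align, when to predict: A phase diagram for multimodal learning. arXiv:2606.11190, 2026.

[7] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng. On universal features for high-dimensional learning and inference. arXiv:1911.09105, 2019.

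[8] O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

[9] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[10] H. Hatami, K. Hosseini, and X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. *STOC*, 2023.

[11] F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

[12] R. Bourneuf, A. Kiladjian, and S. Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359, 2026.

[13] R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 32, 1986.

[14] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

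[15] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

[17] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[18] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, and L. Schmidt. Practical and optimal LSH for angular distance. *NeurIPS*, 2015.

[20] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[21] C. J. Dsilva, R. Talmon, R. R. Coifman, and I. G. Kevrekidis. Parsimonious representation of nonlinear dynamical systems through manifold learning: A chemotaxis case study. *Applied and Computational Harmonic Analysis*, 44, 2018.

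# Appendix

## A.1 Background

Write $\gamma$ for the standard Gaussian measure and $\varphi$ for its density. Constants $C$ may change from line to line. We use the following standard facts.

**(F1) Covering** [16]. Consider a class of VC dimension at most $V$, any probability measure $\mu$, and $\eta\in(0,1]$. The class has an $\eta$-net of size at most $(e/\eta)^{CV}$ for the distance $\mu(H\triangle H')$.

**(F2) Gaussian bounds** [18]. If $F$ is $L$-Lipschitz, then $\log\mathbb E_\gamma e^F\le\mathbb E_\gamma F+L^2/2$. The expected maximum of $n$ centered Gaussians of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\log n}$.

**(F3) Hypercontractivity and entropy decay** [15]. Let $(x,z)\sim P_r$ and $p>1$. Then $\|\mathbb E[F(z)\mid x]\|_p\le\|F\|_{1+r^2(p-1)}$. For every Markov chain $U-x-z$, we have $I(U;z)\le r^2I(U;x)$.

**(F4) Information inequalities** [20]. For probability laws $\pi,P$,

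$$\mathbb E_\pi F\le\mathrm{KL}(\pi\|P)+\log\mathbb E_Pe^F,\qquad \pi(E)\log\frac1{P(E)}\le\mathrm{KL}(\pi\|P)+\log2.$$

If the ranking induced by $q$ depends on $x$ only through $\psi(x)$, Fano's inequality gives $\varepsilon\,\mathrm{Cap}(q)\le I(\psi(x);y)+\log2$.

## A.2 Related Work

**Theory of multimodal objectives.** Besides [1], spectral and low-rank descriptions of multimodal training appear in [4, 5, 6]. Modal decompositions describe optimal nonlinear features for quadratic criteria and weak dependence [7]. These works characterize the optima of particular losses. Theorem 1 bounds retrieval whatever the loss.

**Limits of embedding dimension.** Weller et al. [8] and Bangachev et al. [9] study the width needed to realize an entire relevance matrix, with or without a margin. Without a margin, one relevant item per query needs only constant width in that model. Topological arguments bound the sign-rank of Gap Hamming Distance [10, 11], and Bourneuf et al. [12] show that its completions have unbounded VC dimension. These results require correctness on every promised pair. Lemma 1 allows a test to reject most matched pairs. Bounds for testing and estimating correlation [13, 14] allow errors, but count communicated bits, so they do not apply to real-valued embeddings.

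**Origins of the tools.** Letting an exponent vary along a Gaussian interpolation is the device of Gross [15]. The functional in Lemma 2 is the Gaussian Shtarkov integral, or Wills functional, and bounding it by covering numbers and local widths follows Mourtada [17]. Hashing by the largest coordinate comes from locality-sensitive hashing [19].

## A.3 Proofs

**Shared notation.** Let $\iota_j(x,y)$ be the log density ratio of the first $j$ canonical pairs against the product of their marginals. It is a sum of $j$ products $\rho_i\xi_i\zeta_i/(1-\rho_i^2)$, a function of $x$, and a function of $y$. Diagonalizing each pair shows that, for matched $(x,y)$,

$$\iota_j=I_j+\frac12\sum_{i\le j}\rho_i(G_i^2-G_i'^2),$$

with independent standard normals $G_i,G_i'$. By convexity of $s\mapsto-\log(1-s)$, for $|\theta|\le1$,

$$\mathbb E\,e^{\theta\iota_j}=e^{\theta I_j}\prod_{i\le j}(1-\theta^2\rho_i^2)^{-1/2}\le e^{(\theta+\theta^2)I_j}. \tag{A1}$$

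### A.3.1 Proof of Proposition 1

The scores $q^\star$ and $-\iota_m$ rank candidates identically. Since $\mathbb E[e^{\iota_m(x,\tilde y)}\mid x]=1$, Markov's inequality and a union bound give

$$1-\mathrm{R@1}_N(q^\star)\le\mathbb E\min\{1,Ne^{-\iota_m}\}\le N^\theta\,\mathbb Ee^{-\theta\iota_m}\le e^{-\theta^2I_m}.$$

For the capacity bound, take $\theta^2=\log(1/(1-\varepsilon))/I_m$. If this gives $\theta\ge1/2$, the bound is trivial. □

### A.3.2 Proof of Lemma 1

For a Borel set $H\subset\mathbb R^d$, let $c(H)=\int_Hw\,d\gamma(w)$. We first show that a VC class offers few such vectors.

**Lemma 2.** *Let $\mathcal H$ have VC dimension at most $V$, and let $u\sim\gamma$. For every $\lambda>0$,*

$$\log\mathbb E\exp\sup_{H\in\mathcal H}\Big(\lambda\langle c(H),u\rangle-\frac{\lambda^2}2\|c(H)\|^2\Big)\le C_0V\log\Big(e+\frac\lambda{\sqrt V}\Big).$$

*Proof.* Applying (F4) to a linear function and to $\gamma$ conditioned on $E$ gives $\|c(E)\|\le\gamma(E)\sqrt{2\log(1/\gamma(E))}$. The function $\omega(\eta)=\eta\sqrt{\log(e/\eta)}$ increases on $(0,1]$, so

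$$\|c(H)-c(H')\|\le3\,\omega\big(\gamma(H\triangle H')\big).$$

Put $\eta=\min\{1,\sqrt V/\lambda\}$. By (F1), split $\mathcal H$ into at most $(e/\eta)^{CV}$ cells, each within distance $\eta$ of a center $H_0$. In one cell, chain through nets at scales $2^{-l}\eta$. By (F1) and (F2),

$$\mathbb E\sup_{H\in\text{cell}}\langle c(H)-c(H_0),u\rangle\le C\sum_{l\ge0}\omega(2^{-l}\eta)\sqrt{V\log\frac{2^{l+1}e}{\eta}}\le C\sqrt V\,\eta\log\frac e\eta.$$

For $\Gamma\subset\mathbb R^d$, define

$$W(\Gamma)=\mathbb E\exp\sup_{w\in\Gamma}\big(\langle w,u\rangle-\tfrac12\|w\|^2\big)=\int\sup_{w\in\Gamma}\varphi(u-w)\,du.$$

The integral form shows that $W$ is translation invariant and subadditive under unions. Translate $\lambda c(\text{cell})$ by $-\lambda c(H_0)$, drop the quadratic term, and apply (F2):

$$\log W\big(\lambda c(\text{cell})\big)\le C\lambda\sqrt V\,\eta\log\frac e\eta+\frac92\lambda^2\omega(\eta)^2\le CV\log\frac e\eta.$$

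The last step uses $\lambda\eta\le\sqrt V$. Summing over the cells proves the lemma. □

**Interpolation.** For $t\in[0,1]$, set

$$r_t=\rho(1-t),\qquad v_t=\rho^2+\frac{(1+t)\delta}3,\qquad\sigma_t^2=1-v_t,\qquad\kappa_t^2=1-\frac{r_t^2}{v_t}.$$

Both $\sigma_t^2$ and $\kappa_t^2$ lie in $[\delta/3,1]$. Let $\mu_t$ be the law of $(x,z)$, where $z=r_tx+\sqrt{v_t-r_t^2}\,G$ and $x,G$ are independent standard Gaussian vectors. Under $\mu_t$, the residual

$$u=\frac{x-(r_t/v_t)z}{\kappa_t}$$

is standard Gaussian and independent of $z$.

Define the smoothed acceptance probability

$$p_t(x,z)=\gamma\big((H(x)-z)/\sigma_t\big).$$

Adding independent noise of variance $\sigma_t^2$ to $z$ produces a pair with law $P_{r_t}$. Hence $\mathbb E_{\mu_0}p_0=P_\rho(S)$ and $\mathbb E_{\mu_1}p_1=P_0(S)$. With spatial derivatives taken in $z$,

$$\partial_tp_t=-\frac\delta6\Delta p_t,\qquad\nabla p_t=\frac1{\sigma_t}\,c\big((H(x)-z)/\sigma_t\big). \tag{A2}$$

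All derivatives of $p_t$ in $(t,z)$ are bounded uniformly in $x$. This justifies the differentiations below, which require no regularity in $x$.

**Derivative at a fixed exponent.** Let $F=e^{bp_t}$ for a fixed $b>0$. Differentiating the conditional mean and variance of $z$ given $x$ yields

$$\frac d{dt}\mathbb E_{\mu_t}F=\mathbb E_{\mu_t}\Big[\partial_tF-\rho\langle x,\nabla F\rangle+\Big(\frac\delta6+\rho r_t\Big)\Delta F\Big].$$

Gaussian integration by parts gives $\mathbb E\Delta F=\mathbb E\langle z-r_tx,\nabla F\rangle/(v_t-r_t^2)$. Apply this to the term $\rho r_t\Delta F$, and note that

$$x-\frac{r_t(z-r_tx)}{v_t-r_t^2}=\frac u{\kappa_t}.$$

By (A2), $\partial_tF+\frac\delta6\Delta F=\frac\delta6b^2\|\nabla p_t\|^2F$. Write $\Psi(t,b)=\log\mathbb E_{\mu_t}e^{bp_t}$, and let $\pi$ be the law with density $e^{bp_t-\Psi}$ relative to $\mu_t$. Then

$$\partial_t\Psi=\mathbb E_\pi\Big[\frac{\delta b^2}6\|\nabla p_t\|^2-\frac{\rho b}{\kappa_t}\langle u,\nabla p_t\rangle\Big]=-A_t\,\mathbb E_\pi\Big[\langle w,u\rangle-\frac12\|w\|^2\Big],$$

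where

$$w=\frac{\delta b\kappa_t}{3\rho}\nabla p_t,\qquad A_t=\frac{3\rho^2}{\delta\kappa_t^2}\le A.$$

Suppose $b\le\beta$, and put $K=C_0V\log(e+\beta/(\rho\sqrt V))$. By (A2), given $z$, the vector $w$ has the form $\lambda c(H')$. Here $H'$ belongs to a class of VC dimension at most $V$ determined by $z$, and

$$\lambda=\frac{\delta b\kappa_t}{3\rho\sigma_t}\le\frac\beta\rho.$$

Since $u$ is independent of $z$ under $\mu_t$, Lemma 2 gives $\log\mathbb E_{\mu_t}e^{\langle w,u\rangle-\|w\|^2/2}\le K$. By (F4),

$$\partial_t\Psi(t,b)\ge-A\big(K+\mathrm{KL}(\pi\|\mu_t)\big). \tag{A3}$$

**Varying the exponent.** We have $\partial_b(\Psi/b)=\mathrm{KL}(\pi\|\mu_t)/b^2$. Choose $b_t=\beta e^{-A(1-t)}$, so that $b_t'=Ab_t$. The divergence in (A3) then cancels:

$$\frac d{dt}\frac{\Psi(t,b_t)}{b_t}\ge-\frac{AK}{b_t}.$$

By Jensen's inequality, $\Psi(0,b_0)/b_0\ge P_\rho(S)$. Integrating over $[0,1]$ gives

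$$\Psi(1,\beta)\ge\beta P_\rho(S)-(e^A-1)K.$$

Finally, $e^{\beta p}\le1+e^\beta p$ for $p\in[0,1]$. Hence $\Psi(1,\beta)\le\log(1+e^\beta P_0(S))\le\log2$. □

### A.3.3 Proof of Theorem 1

**From retrieval to a test.** Let $P$ be the law of a matched pair and $P_0$ the product of its marginals. Suppose $\mathrm{R@1}_N(q)\ge\varepsilon$ with $N\ge1$. Define

$$R(x,y)=\mathbb P_{\tilde y}\big(q(x,\tilde y)\le q(x,y)\big),\qquad\alpha=\frac{\log(2/\varepsilon)}N,\qquad S=\{R\le\alpha\}.$$

Then $\mathrm{R@1}_N(q)=\mathbb E(1-R)^N\le P(S)+\varepsilon/2$. Each section of $S$ is a strict or weak sublevel set of $q(x,\cdot)$, so the sections have VC dimension at most $V$. Moreover,

$$P(S)\ge\varepsilon/2,\qquad\text{and every section of $S$ has measure at most }\alpha. \tag{A4}$$

**Removing the weak pairs.** Let $Q$ be the law obtained by setting $\rho_i=0$ for $i>j$. We claim that

$$Q(S)\ge e^{-B},\qquad B=C\big(1+T\log(e+T)\big). \tag{A5}$$

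Put $\rho=\rho_{j+1}$. If $\rho=0$, then $Q=P$ and (A4) suffices. Otherwise, for $i>j$ write

$$\xi_i=\frac{\rho_i}\rho\,\xi_i'+\sqrt{1-\frac{\rho_i^2}{\rho^2}}\;n_i, \tag{A6}$$

where $(\xi',\zeta_{>j})\sim P_\rho$ and $n$ is independent standard noise. Making $\xi'$ independent of $\zeta_{>j}$ turns $P$ into $Q$.

Condition on $(\xi_{\le j},\zeta_{\le j},n)$. The resulting slice $S'$ of $S$ still has sections of VC dimension at most $V$. By (A4), $P_\rho(S')\ge\varepsilon/4$ with probability at least $\varepsilon/4$.

Take such a slice, and suppose $P_0(S')\le e^{-\beta}$. Since $e^A-1\le C(\bar\rho)\rho^2$, Lemma 1 gives

$$\frac{\varepsilon\beta}4\le\log2+CT\log\Big(e+\frac\beta{\sqrt T}\Big)\le\log2+CT\log(e+\sqrt T)+C\sqrt{T\beta}.$$

Here we used $e+\beta/\sqrt T\le(e+\sqrt T)(1+\beta/T)$ and $\log(1+s)\le\sqrt s$. It follows that $\beta\le C(1+T\log(e+T))$. Averaging over slices proves (A5).

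**Removing the strong pairs.** The density of $Q$ relative to $P_0$ is $e^{\iota_j}$. For $\theta\in(0,1]$, Hölder's inequality, (A1), and (A4) give

$$Q(S)^{1+\theta}\le P_0(S)^\theta\,\mathbb E_Qe^{\theta\iota_j}\le\alpha^\theta e^{\theta(1+\theta)I_j}.$$

With (A5), this yields $\log(1/\alpha)\le(1+\theta)I_j+(1+1/\theta)B$. Taking $\theta=\min\{1,\sqrt{B/I_j}\}$ gives

$$\log(1/\alpha)\le\big(\sqrt{I_j}+\sqrt{2B}\big)^2.$$

Since $\log(N+1)\le\log(1/\alpha)+C_\varepsilon$, the theorem follows. □

### A.3.4 Proof of Theorem 2(i)

We first show that very weak correlation cannot separate the members of a small cell.

**Lemma 3.** *There are universal $c_1\in(0,1)$ and $C$ with the following property. Let $(x,y)\sim P_r$ with $r^2\le c_1/V$, and let $\beta\ge1$. Every finite class of VC dimension at most $V$ has a partition into at most $(e\beta)^{CV}$ cells such that*

$$\mathrm{osc}(x)=\max_{H,H'\text{ in one cell}}\big|\mathbb P(y\in H\mid x)-\mathbb P(y\in H'\mid x)\big|$$

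*has expectation at most $1/\beta$.*

*Proof.* Let $H_l$ approximate $H$ in a $2^{-l}$-net for $\gamma$. For $l\ge2$, (F1) gives at most $2^{C_1Vl}$ sets $H_l\triangle H_{l-1}$, with $C_1\ge1$. Each has measure at most $3\cdot2^{-l}$.

Put $p=4C_1V$, and choose $c_1$ so that $r^2p\le1/3$. Bounding a maximum by an $\ell_p$ norm and applying (F3),

$$\mathbb E\max_H\mathbb P(y\in H_l\triangle H_{l-1}\mid x)\le2^{l/4}(3\cdot2^{-l})^{3/4}\le3\cdot2^{-l/2}.$$

Group the sets by $H_{l_0}$. Summing over $l>l_0$ gives $\mathbb E\,\mathrm{osc}\le16\cdot2^{-l_0/2}$. Take the least $l_0$ for which this is at most $1/\beta$. □

**Reduction.** If $\rho_1=0$, (A4) already bounds $N$. Otherwise use (A4) and (A6) with $j=0$, so that we may take $(x,y)\sim P_{\rho_1}$. Put $p_H(x)=\mathbb P(y\in H\mid x)$. The supremum of $p_H(x)$ over the sections of $S$ has expectation at least $\varepsilon/2$. These functions are bounded and uniformly Lipschitz, so some finite class $\mathcal H$ of sections has $\mathbb E\max_{H\in\mathcal H}p_H(x)\ge\varepsilon/3$.

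For $\beta\ge1$, maximize over random selections $U\in\mathcal H$ made from $x$:

$$M(\beta)=\max_U\Big(\mathbb E\,p_U(x)-\frac{I(U;x)}\beta\Big)=\max_\nu\frac1\beta\,\mathbb E\log\sum_H\nu(H)e^{\beta p_H(x)}.$$

Here $\nu$ ranges over probability vectors. The equality is the Gibbs variational formula together with $I(U;x)=\min_\nu\mathbb E\,\mathrm{KL}(P_{U\mid x}\|\nu)$. A maximizer $U_\beta$ therefore has $\mathbb P(U_\beta=H\mid x)\propto\nu(H)e^{\beta p_H(x)}$.

**The maximizer carries little information.** Put $s=c_1\delta/V$, and write $x=\sqrt{1-s}\,z+\sqrt s\,G$ with independent standard Gaussian $z,G$. Given $z$, the vectors $G$ and standardized $y$ have squared correlation

$$\frac{\rho_1^2s}{\rho_1^2s+\delta}\le\frac{c_1}V.$$

Apply Lemma 3 conditionally on $z$. Let $\nu_z$ be the uniform mixture of the laws $\nu(\cdot\mid\text{cell})$, over cells of positive mass. Restricting the normalizing sum to the cell of $H$ gives

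$$\mathbb P(U_\beta=H\mid x)\le e^{\beta\,\mathrm{osc}}\,\nu(H\mid\text{cell})\le(e\beta)^{CV}e^{\beta\,\mathrm{osc}}\,\nu_z(H).$$

Hence $I(U_\beta;x\mid z)\le CV\log(e\beta)+1$. On the other hand, (F3) gives

$$I(U_\beta;x\mid z)=I(U_\beta;x)-I(U_\beta;z)\ge s\,I(U_\beta;x).$$

Therefore

$$I(U_\beta;x)\le J(\beta):=\frac{CV^2}\delta\log(e\beta).$$

**Choosing the exponent.** Using $U_{2\beta}$ as a competitor shows that $M(\beta)\ge M(2\beta)-J(2\beta)/(2\beta)$. Since $\mathcal H$ is finite, $\lim_{\beta\to\infty}M(\beta)\ge\varepsilon/3$. Summing over doublings gives

$$M(\beta)\ge\frac\varepsilon3-\frac{3J(\beta)}\beta.$$

Take $\beta=C_\varepsilon(V^2/\delta)^2$ with $C_\varepsilon$ large enough that $M(\beta)\ge\varepsilon/4$. Then $\mathbb P(y\in U_\beta)\ge\varepsilon/4$. If $y$ and $U_\beta$ were independent, this probability would be at most $\alpha$. By (F4) and data processing,

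$$\frac\varepsilon4\log\frac1\alpha\le J(\beta)+\log2,$$

which proves (i). □

### A.3.5 Proof of Theorem 2(ii)

**Construction.** Put

$$k=\lfloor m/3\rfloor,\qquad w^2=2\delta\log(10k),\qquad n=\big\lfloor\exp(10^{-4}w^{-2})\big\rfloor.$$

For small $c$, we have $w\le1/10$ and $\log n\ge10^{-4}w^{-2}/2$. Take $k$ blocks of $n$ canonical pairs, all of correlation $\rho_1$.

In block $l$, let $i_l(x)$ be the index of the largest coordinate of $\xi$. Let $D_l(x)=1$ if that coordinate exceeds all others in the block by more than $w$, and $D_l(x)=0$ otherwise. Call $x$ *good* if $\sum_lD_l(x)\ge2k/3$. Make the same definitions for $y$, and set

$$q(x,y)=\mathbf 1\{y\text{ is not good}\}+\sum_{l\le k}D_l(x)D_l(y)\Big(1-\cos\frac{2\pi(i_l(x)-i_l(y))}n\Big).$$

Each summand has rank at most three, so $q$ is a nonnegative score of the form (1).

**Few blocks abstain.** Let $\Phi$ be the standard normal distribution function, and let $Z$ be the maximum of $n$ independent standard normals. By Jensen's inequality and (F2),

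$$\mathbb P(D_l=1)=n\int\varphi(t+w)\Phi(t)^{n-1}dt=\mathbb Ee^{-wZ-w^2/2}\ge e^{-w\sqrt{2\log n}-w^2/2}\ge\frac{29}{30}.$$

By Markov's inequality, each of $x$ and $y$ is good with probability at least $9/10$.

**Matched pairs rarely disagree.** Within one block, $(\xi+\zeta)/2$ and $v=(\xi-\zeta)/2$ are independent, and $v$ has density proportional to $e^{-\|v\|^2/(1-\rho_1)}$. For $i\ne j$, let $E_{ij}$ be the event that neither modality abstains and their indices are $i$ and $j$. On this event $v_i-v_j\ge w$.

Translate $v$ by $-\frac w2(e_i-e_j)$, keeping $\xi+\zeta$ fixed. On $E_{ij}$ this preserves both maximizing indices and lowers $\|v\|^2$ by at least $w^2/2$. The translated events are therefore disjoint. Since $1-\rho_1\le\delta$,

$$\sum_{i\ne j}\mathbb P(E_{ij})\le e^{-w^2/(2\delta)}=\frac1{10k}.$$

Thus, with probability at least $7/10$, the query is good and $q(x,y)=0$.

**Negatives rarely agree.** Fix a good $x$. If $q(x,\tilde y)=0$, then $\tilde y$ is good, so there are at least $k/3$ blocks where neither abstains. The indices must agree on all of them. By symmetry, the indices of $\tilde y$ are independent and uniform given its abstention pattern. Hence $\mathbb P(q(x,\tilde y)=0\mid x)\le n^{-k/3}$.

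With $N=\lfloor n^{k/3}/10\rfloor$, we obtain $\mathrm{R@1}_N(q)\ge6/10$ and

$$\log(N+1)\ge\frac k3\log n-\log10\ge\frac{c\,m}{\delta\log m}.$$

For linear $f$, singular value interlacing gives $I(f(x);y)\le I_m=\frac m2\log(1/\delta)$. The bound for linear encoders follows from (F4). □

### A.3.6 Proof of Theorem 3

**Contrastive and sigmoid losses.** Write $\iota=\iota_{m-4}=\langle f_0(x),g_0(y)\rangle$, with $f_0,g_0$ valued in $\mathbb R^{m-2}$. For $L>0$, put $f_L=(f_0/L)\mathbf 1\{\|f_0\|\le L\}$, and define $g_L$ likewise. Take

$$f=\big(f_L,\sqrt{1-\|f_L\|^2},0\big),\qquad g=\big(g_L,0,\sqrt{1-\|g_L\|^2}\big),\qquad\tau=L^{-2}.$$

Then $\langle f,g\rangle/\tau\to\iota$ in mean as $L\to\infty$, for both matched and independent pairs. The losses are Lipschitz in the logits. Their infima are therefore at most their values at $\ell=\iota-\log N$.

Let $E=N^\theta\,\mathbb Ee^{-\theta\iota(x,y)}$. By (A1), $E\le e^{-\theta^2I_{m-4}}$. Jensen's inequality and $\log(1+t)\le t^\theta/\theta$ give

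$$\mathcal L_x\le\mathbb E\log(1+Ne^{-\iota})\le E/\theta,$$

and the same holds for text queries. The positive term of $\mathcal L_{\rm sig}$ is also at most $E/\theta$. Its negative term is at most

$$\frac{N^\theta}{1-\theta}\,\mathbb Ee^{(1-\theta)\iota(x,\tilde y)}=\frac E{1-\theta}.$$

Both infima are thus at most $2E/\theta$.

For any encoders, a missed query makes the integrand of $\mathcal L_x$ at least $\log2$. A miss also forces $\ell(x,y)\le0$ or $\ell(x,\tilde y_k)\ge0$ for some $k$, which contributes at least $\log2$ to the sigmoid loss. In either retrieval direction, the miss probability is therefore at most $2/\log2<3$ times either loss. This proves (i).

**Latent-space prediction.** Take $\rho_1=(2/3)^{1/m}$, $\rho_2=\dots=\rho_m=1/2$, and all other correlations zero. Then $I_m\ge m/8$. For whitened $f$,

$$\mathbb E\|f-h(g)\|^2=m-\mathbb E\big\|\mathbb E[f\mid y]\big\|^2+\mathbb E\big\|\mathbb E[f\mid y]-h(g)\big\|^2.$$

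Conditional expectation is diagonal in the Hermite bases, with singular values $\prod_i\rho_i^{k_i}$ [1, Appendix A.3.2]. On centered functions its $m$ largest singular values are $\rho_1,\dots,\rho_1^m$, and all others are strictly smaller.

By Ky Fan's principle, the first two terms are minimized exactly when $f$ spans the first $m$ nonconstant Hermite polynomials of $\xi_1$. The last term can then be made zero. So every minimizer has a score depending only on $(\xi_1,\zeta_1)$, and by symmetry this also holds for the opposite loss. Since $I_1=O(\log m)$, (F4) gives the claim.

**Token-space generation.** Take $2m$ independent pairs of observed coordinates. The first $m$ have variance $1$ and correlation $1/2$. The other $m$ have variance $m^2$ in both modalities and correlation $1/m$. Again $I_m\ge m/8$.

The covariance of $\mathbb E[x\mid y]$ has eigenvalue $1/4$ on the first block and $1$ on the second. Since $Dg(y)$ lies in a fixed subspace of dimension at most $m$, every minimizer equals the projection of $\mathbb E[x\mid y]$ onto the second block. The same holds with $x$ and $y$ exchanged.

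For either loss, the ranking therefore depends on the query only through its second block. That block has mutual information $-\frac m2\log(1-m^{-2})\le1$ with the other modality, so (F4) gives capacity $O_\varepsilon(1)$. □
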